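# The Proximal Complexity of Nonconvex Composition Problems with Many Nonsmooth Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional stochastic ADMMs minimize a smooth nonconvex loss plus $k$ convex nonsmooth penalties, subject to $Ax+\sum_jB_jy_j=c$ with $A$ of full row rank. They visit the penalties cyclically, and their $O(1/T)$ rate treats $k$ as a constant. We determine the best possible dependence on $k$.

Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\epsilon$ the target for the squared KKT residual. Assume $\|A^\dagger B_j\|\le1$, unrestricted dimension, and $L\Delta/\epsilon\ge\max(10^6,\ln k)$. Then the worst-case number of proximal steps is $\Theta(k^{3/2}L\Delta/\epsilon)$ for deterministic methods and $\Theta(kL\Delta/\epsilon)$ for randomized methods. The lower bounds need no span assumption and hold even when the loss is completely known. The larger bound also applies to randomized methods with a fixed block order, whereas reshuffled sweeps come within a factor $O(\log k)$ of the randomized optimum. Finally, a two-dimensional example shows that the existing ADMMs, with parameters independent of $k$, can need a number of proximal steps cubic in $k$.

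**CCS CONCEPTS:** Theory of computation → Nonconvex optimization; Computing methodologies → Machine learning.

**KEYWORDS:** ADMM, Composition optimization, Oracle lower bounds

## 1 INTRODUCTION

Structured learning models often combine a composition loss with several nonsmooth penalties. The paper [1] introduced com-SVRG-ADMM and com-SAGA-ADMM for the problem

$$\min_{x,y}\ f(x)+\sum_{j=1}^k\psi_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^kB_jy_j=c.\tag{1}$$

Here $f(x)=\frac1{n_1}\sum_iF_i\big(\frac1{n_2}\sum_lG_l(x)\big)$ is smooth and nonconvex, each $\psi_j$ is convex, and $A$ has full row rank. Three families of models have this form:

- **Superposition models** write $x=\sum_jy_j$, with a sparse part, a low-rank part, and so on.
- **Latent group models** have one block for each of many overlapping feature groups.
- **Sharing problems** have one block per agent, and $f$ prices the agents' total consumption.

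In the last two families $k$ is large. The analysis in [1] leaves **two questions** open in this regime. **1)** How does the cost of its algorithms grow with $k$? **2)** How far can any other method reduce that cost? Table 1 gives the answers.

**Table 1:** Worst-case proximal steps, in units of $L\Delta/\epsilon$, when $\|A^\dagger B_j\|\le1$ and $L\Delta/\epsilon\ge\max(10^6,\ln k)$. The first two rows use penalty parameter $\rho\ge L$, proximal matrices $H_j=hI$, and the initialization in Theorem 3.

| Method | Block order | Proximal steps | Result |
|---|---|---|---|
| ADMMs of [1], $h\le\rho$ | cyclic | $\Omega(k^3)$ | Theorem 3 |
| ADMMs of [1], any $h$ | cyclic | $\Omega(k^2)$ | Theorem 3 |
| Best deterministic method | adaptive | $\Theta(k^{3/2})$ | Theorems 1, 2 |
| Best randomized method | fixed | $\Theta(k^{3/2})$ | Theorems 1, 2 |
| Algorithm 1, round P | reshuffled | $O(k\log k)$ | Theorem 2 |
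| Best randomized method | unrestricted | $\Theta(k)$ | Theorems 1, 2 |

### 1.1 Challenges and Contributions

A lower bound for (1) faces two **challenges**:

- If queries to $f$ are free, all hidden information must sit in the convex penalties. A proximal step probes a penalty globally, at any scale.
- The stationarity criterion lets the multiplier deviate from the loss gradient. This freedom can cancel a weak force on any single link of a hard chain.

Our **contributions** are as follows, with $\kappa\in[2,k]$ a bound on $\|A^\dagger[B_1,\dots,B_k]\|^2$.

1) For $\epsilon\le10^{-6}L\Delta$, we prove that deterministic and fixed-order methods need $\Omega(k\sqrt\kappa\,L\Delta/\epsilon)$ proximal steps, and that all methods need $\Omega(kL\Delta/\epsilon)$.
2) We match both bounds when $L\Delta/\epsilon\ge\ln\kappa$, using $O(L\Delta/\epsilon)$ gradients of $f$. Reshuffled sweeps lose at most a factor $O(\log k)$.
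3) We compute the iterates of the ADMMs of [1] exactly on a planar example. It shows that the factor $k$ in their stated iteration bound must be raised to at least $k^2$.

## 2 RELATED WORKS

Nonconvex multi-block ADMM is analyzed in [2, 3], and [4, 5] give upper bounds that track the number of blocks without a rank condition. The closest algorithmic work is by Lan and Yang [6]. For a related multi-block class, their randomized proximal-point method saves up to a factor $\sqrt k$ over its deterministic counterpart. That result compares two upper bounds. We prove that a gap of this size holds against every deterministic method for (1).

Lower bounds for affinely constrained nonconvex problems appear in [7, 8]. They concern linear-span methods and count the proximal map of the whole regularizer as one call. The bounds of [9] also treat a single nonsmooth term.

The closest lower bound is by Woodworth and Srebro [10], who separated deterministic from randomized proximal methods for *convex* sums in a common variable. We adapt two of their ideas: assigning each link to components that have not just been called, and hiding random directions behind a threshold. Our chain is a tridiagonal quadratic in the style of Nesterov [11]. Slowing progress by a long, weakly nonconvex chain goes back to Carmon et al. [12].

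Our upper bounds use FISTA [13] and the duality-gap argument for coordinate ascent [14]. The analysis of reshuffling uses the stability and swapping arguments of [15, 16]. Random permutations were proposed for ADMM in [17]. Sun and Ye [18] proved a quadratic gap between cyclic and randomized coordinate descent on convex quadratics, and Section 6 exhibits a related effect.

## 3 PRELIMINARIES

We use the stationarity criterion of [1].

**Definition 1.** A possibly random triple $(x,y,\lambda)$ is *$\epsilon$-stationary* if $\mathbb E\,\mathcal R^2\le\epsilon$, where

$$\mathcal R^2=\|\nabla f(x)-A^T\lambda\|^2+\sum_j\operatorname{dist}\big(B_j^T\lambda,\partial\psi_j(y_j)\big)^2+\Big\|Ax+\sum_jB_jy_j-c\Big\|^2 .$$

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz. Each $\psi_j$ is convex and real-valued.

**Assumption 2.** A feasible point $(x_0,y^0)$ is given, and $f(x_0)-\inf f+\sum_j(\psi_j(y_j^0)-\inf\psi_j)\le\Delta$.

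**Assumption 3.** The matrix $A$ has full row rank. The matrices $C_j=-A^\dagger B_j$ satisfy $\|C_j\|\le1$ and $\|[C_1,\dots,C_k]\|^2\le\kappa$, where $2\le\kappa\le k$.

For $\kappa=k$, the last norm bound follows from $\|C_j\|\le1$. In a latent group model, the squared norm equals the largest number of groups that share a feature.

**Definition 2.** A *proximal step*, or *call*, specifies a block $j$, a point $z$ and a matrix $H\succ0$. It returns the minimizer of $\psi_j(\cdot)+\frac12\|\cdot-z\|_H^2$ and the value of $\psi_j$ there.

A *method* knows $f,A,B_j,c$, the starting point and the values $\psi_j(y_j^0)$. It learns anything else about the penalties only through calls, and its computation and output are unrestricted. It has a *fixed order* if its sequence of blocks depends on neither its random bits nor the answers.

Cyclic, symmetric Gauss–Seidel and Jacobi schemes all have a fixed order, including both algorithms of [1].

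### 3.1 Notations

Norms are Euclidean or spectral, $\|z\|_H^2=z^THz$, and $t_+=\max(t,0)$. The pseudoinverse of $A$ is $A^\dagger$.

## 4 HARD INSTANCES AND FAST BLOCK METHODS

### 4.1 A Chain with Shared Links

Fix an integer $s\ge1$, put $m=\lfloor2\sqrt s\rfloor$, and fix an integer $N\ge3m$. Set

$$\alpha=2\sin\frac\pi{2m},\quad R_1=\sqrt{N+1},\quad R_2=2\alpha\sqrt N,\quad\Lambda=R_1+R_2+2,\quad\delta=\frac1{2m^2},\quad\delta'=\frac\delta{4\Lambda}.$$

Let $u_1,\dots,u_{N+1}\in\mathbb R^D$ be orthonormal. The first $m$ of them are fixed and public. The *links* are

$$v_i=(u_i-u_{i+1},\ \alpha u_i)\in\mathbb R^{2D},\qquad1\le i\le N.$$

A *chain* has $2s$ blocks and the constraint $x=\sum_jy_j$. Link $i$ has a set $O_i$ of $s$ blocks, called its *owners*. The penalties are

$$\psi_j(y)=\max_{\|\mu\|\le\Lambda}\Big\{\langle\mu,y\rangle-\frac1s\sum_{i:\,j\in O_i}\big(\langle v_i,\mu\rangle-\delta\big)_+\Big\}.\tag{2}$$

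They are convex, $\Lambda$-Lipschitz and nonnegative, and they vanish at $0$. Informally, each owner can supply a fraction $1/s$ of its link at almost no cost.

For $x=(p,q)$ and $q_0=\alpha\sum_{i\le m}u_i$, the loss is

$$f(p,q)=\phi_1(\|p\|)-\phi_2(\|q+q_0\|).\tag{3}$$

Here $\phi_1(0)=\phi_2(0)=0$, $\phi_1'(t)=\min(t,R_1)$ and $\phi_2'(t)=\min(t,(2R_2-t)_+)$. Thus $f$ is a truncated indefinite quadratic that contains no hidden data.

Each $\phi_i'$ is 1-Lipschitz and vanishes at $0$, so $f$ is 1-smooth. Moreover,

$$\|\nabla f\|\le R_1+R_2,\qquad f(0)-\inf f\le R_2^2\le40N/m^2.\tag{4}$$

The full instance is a direct sum of $P$ chains, started at the origin. Any leftover blocks have $B_j=0$ and $\psi_j=0$.

### 4.2 Block Methods that Match the Lower Bounds

The following method keeps the constraint satisfied, so it needs no multiplier iteration. Add a block $0$ with $\psi_0=0$ and $C_0=I-A^\dagger A$, and let $C=[C_0,\dots,C_k]$. The range of $C_0$ is orthogonal to the other ranges, so $\|C\|^2\le\kappa$. If $(x,y)$ is feasible, then so is $(x+Cd,y+d)$.

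At a feasible point $(x,y)$ with gradient estimate $g$, define

$$M(d)=\langle g,Cd\rangle+L\|Cd\|^2+\sum_{j=0}^k\varphi_j(d_j),\qquad\varphi_j(e)=\psi_j(y_j+e)-\psi_j(y_j)+2L\|e\|^2.\tag{5}$$

Put $\nu(d)=g+2LCd$ and $\beta_j(\nu)=\arg\min_e\{\langle\nu,C_je\rangle+\varphi_j(e)\}$. *Updating block $j$* means replacing $d_j$ by $\beta_j(\nu(d))$, which takes at most one call. We consider three kinds of *round*, each with a constant $\theta$:

- **D:** Run $\lceil2\sqrt\kappa\rceil$ FISTA steps on $M$ with step size $1/(2L\kappa)$. Set $\theta=1/2$.
- **I:** Update $k+1$ independent uniformly random blocks in succession. Set $\theta=1/3$.
- **P:** Update every block once, in a fresh uniformly random order. Set $\theta=1/(6\log_2(k+2)+20)$.

**Algorithm 1** (input: $T$ and a kind of round)

1. For $t=0,\dots,T-1$, form the model $M_t$ at $(x_t,y^t)$ with estimate $g_t$. Run one round from $0$ to obtain $d^t$. Set $x_{t+1}=x_t+Cd^t$ and $y^{t+1}=y^t+d^t$.
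2. Choose $t\in\{0,\dots,T-1\}$ uniformly. With round D and exact gradients, choose instead a $t$ that minimizes $-M_t(d^t)$.
3. Run $\lceil2\theta^{-1}\ln\kappa\rceil$ successive rounds on $M_t$ from $0$ to obtain $d$. Set $\nu=\nu(d)$, and $d_j^+=\beta_j(\nu)$ for all $j$.
4. Output $x=x_t+Cd^+$, $y=y^t+d^+$ and $\lambda=(A^\dagger)^T\nu$.

## 5 THEORETICAL ANALYSIS

We state the lower bounds first and the upper bounds second. All proofs are in Appendix A.

### 5.1 Lower Bounds

The first lemma shows that an unfinished chain has a large residual, whatever multiplier is proposed.

**Lemma 1.** *Consider one chain and any triple $(x,y,\lambda)$, and write $\sum_jy_j=(\bar p,\bar q)$. If $|\langle u_i,\bar q\rangle|\le\delta'\|\bar q\|$ for all $N-m<i\le N$, then $\mathcal R^2\ge1/(400m)$.*

**Lemma 2.** *Suppose a method makes at most $Ps(N-2m)/2$ calls on the direct sum of $P$ chains, where $D$ is sufficiently large in terms of $P,s,N$. Assume that either (a) the method is deterministic or has a fixed order, or (b) $s=1$. Then some choice of hidden vectors and owners gives $\mathbb E\,\mathcal R^2\ge P/(1600m)$.*

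**Theorem 1.** *Let $2\le\kappa\le k$ and $0<\epsilon\le10^{-6}L\Delta$. Suppose a method makes at most $\mathcal N$ calls and returns an $\epsilon$-stationary point on every instance satisfying Assumptions 1–3, in every dimension. Then*

$$\mathcal N\ge10^{-7}\,k\,\frac{L\Delta}\epsilon .$$

*If the method is deterministic or has a fixed order, then*

$$\mathcal N\ge10^{-7}\,k\sqrt\kappa\,\frac{L\Delta}\epsilon .$$

**Remark 1.** The hard instances satisfy all four assumptions of [1], with $n_1=n_2=1$, $G_1(x)=x$ and $F_1=f$. Their gradient bound is finite but may grow with $k$. The matrix $A$ is a multiple of the identity, so its conditioning plays no part.

### 5.2 Convergence Analysis of Algorithm 1

Write $\Gamma(d)=M(d)-\min M$.

**Lemma 3.** *Under Assumptions 1 and 3, a round of any of the three kinds takes $d$ to a point $d'$ with $\Gamma(d')\le\Gamma(d)$ and $\mathbb E\,\Gamma(d')\le(1-\theta)\Gamma(d)$.*

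**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $g_t=\nabla f(x_t)$, or more generally that*

$$\sum_{t<T}\mathbb E\|g_t-\nabla f(x_t)\|^2\le\frac{L^2}4\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2<\infty.\tag{6}$$

*Then the output of Algorithm 1 satisfies $\mathbb E\,\mathcal R^2\le200L\Delta/(\theta T)$. With $E=L\Delta/\epsilon+\ln\kappa$, it finds an $\epsilon$-stationary point using*

- *$O(k\sqrt\kappa\,E)$ calls with round D, deterministically if the gradients are exact;*
- *$O(kE)$ calls with round I;*
- *$O(kE\log k)$ calls with round P.*

**Remark 2.** When $L\Delta/\epsilon\ge\max(10^6,\ln\kappa)$, rounds D and I match Theorem 1 up to absolute constants.

Condition (6) also admits variance reduction. Suppose the mean squared gradient error is at most $V\,\mathbb E\|x_t-\tilde x\|^2$, as in [1, Lemma 1], where the snapshot $\tilde x$ is renewed every $m_0$ iterations. Cauchy–Schwarz gives (6) once $Vm_0^2\le L^2/4$. With rounds D and I, the number of queries to $F_i$ and $G_l$ is then independent of $k$.

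## 6 AN EXAMPLE FOR THE CYCLIC ADMMS

Take $n_1=n_2=1$ and the constraint $x=\sum_jy_j$. Both algorithms of [1] then use exact gradients. Each iteration minimizes the augmented Lagrangian over $y_1,\dots,y_k$ in turn, with penalty parameter $\rho$ and proximal terms $\frac12\|y_j-y_j^t\|_{H_j}^2$. A linearized step in $x$ and a multiplier step follow. For this constraint, the matrices recommended in [1] are multiples of the identity.

**Theorem 3.** *Let $k\ge2$, $\rho,h>0$, $H_j=hI$ and $0<\epsilon\le L\Delta$. There is an instance in $\mathbb R^2$ with the following property. It satisfies the assumptions of [1] and Assumptions 1–3 with $\kappa=k$. Started from $x_0=0$, $y^0=0$ and $\lambda_0=\nabla f(0)$, both ADMMs have $\mathcal R^2\ge2\epsilon$ at every iteration*

$$t<\frac\Delta{4\epsilon}\Big(h+\frac{\rho^2k^2}{40(h+\rho)}\Big).\tag{7}$$

*This holds for every step size and metric in the $x$-update.*

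**Remark 3.** The bracket in (7) is at least $\rho k^2/80$ when $h\le\rho$, and at least $\rho k/40$ for every $h$. The theorems of [1] take $\rho\ge L$, and each iteration makes $k$ calls. This gives the first two rows of Table 1.

For fixed parameters, the constant $\nu_1$ in [1, Theorem 1] is linear in $k$, whereas (7) is quadratic. The missing factor arises because inequality (75) of [1] bounds one block's residual at a time, and these $k$ bounds must still be added. This correction does not change the dependence on $T$.

## 7 CONCLUSIONS

At high accuracy and in unrestricted dimension, problem (1) costs $\Theta(k\sqrt\kappa\,L\Delta/\epsilon)$ proximal steps for deterministic or fixed-order methods, and $\Theta(kL\Delta/\epsilon)$ for randomized methods. The cyclic ADMMs can therefore be improved by a polynomial factor in $k$. Reaching the optimum for large $\kappa$ requires a random choice of blocks, which no improvement of the gradient estimator can replace. We leave open whether reshuffled sweeps need the extra logarithm.

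## REFERENCES

[1] Fast Stochastic ADMMs for Large-Scale Nonconvex Composition Data Mining. Manuscript, 2019.

[2] M. Hong, Z.-Q. Luo, M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 2016.

[3] B. Jiang, T. Lin, S. Ma, S. Zhang. Structured nonconvex and nonsmooth optimization: algorithms and iteration complexity analysis. arXiv:1605.02408.

[4] W. Kong, R. D. C. Monteiro. Global complexity bound of a proximal ADMM for linearly-constrained nonseparable nonconvex composite programming. arXiv:2110.12502.

[5] L. F. Maia. Block decomposable methods for large-scale optimization problems. arXiv:2601.09010.

[6] G. Lan, Y. Yang. Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization. *SIAM J. Optim.*, 2019.

[7] W. Liu, Q. Lin, Y. Xu. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770.

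[8] Z. Zhu, F. Chen, J. Zhang, Z. Wen. On the optimal lower and upper complexity bounds for a class of composite optimization problems. arXiv:2308.06470.

[9] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.*, 2020 and 2021.

[13] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[14] S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

[15] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.

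[16] D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. *ICML*, 2019.

[17] R. Sun, Z.-Q. Luo, Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. *Math. Oper. Res.*, 2020.

[18] R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

## A SUPPLEMENTARY MATERIALS

### A.1 Theoretical Analysis of the Lower Bounds

We use the inequalities $m\ge2$, $\sqrt s\le m\le2\sqrt s$ and $\alpha\le\min(\sqrt2,\pi/m)$.

**Proof of Lemma 1.** We may assume $\mathcal R\le1$.

*Step 1: the blocks are combinations of links.* Let $\mu_j$ be the point of $\partial\psi_j(y_j)$ nearest to $-\lambda$, and put $e_j=\mu_j+\lambda$. Then $\sum_j\|e_j\|^2\le\mathcal R^2$. By (4),

$$\|\mu_j\|\le\|\nabla f(x)\|+\|\nabla f(x)-\lambda\|+\|e_j\|\le R_1+R_2+\sqrt2<\Lambda .$$

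So $\mu_j$ is an interior maximizer in (2). Its optimality condition is

$$y_j=\frac1s\sum_{i:\,j\in O_i}t_{ij}v_i,\qquad t_{ij}\in[0,1],\qquad t_{ij}=1\ \text{ whenever }\langle v_i,\mu_j\rangle>\delta .$$

Hence $\bar x:=\sum_jy_j=\sum_iw_iv_i$, where $w_i=\frac1s\sum_{j\in O_i}t_{ij}\in[0,1]$. With $w_0=w_{N+1}=0$,

$$\bar p=\sum_{i=1}^{N+1}(w_i-w_{i-1})u_i,\qquad\bar q=\alpha\sum_{i=1}^Nw_iu_i .$$

Thus $\|\bar p\|\le R_1$ and $\|\bar q+q_0\|\le R_2$. It follows that $\nabla f(\bar x)=(\bar p,-\bar q-q_0)$, and

$$-\langle\nabla f(\bar x),v_i\rangle=w_{i-1}+w_{i+1}-(2-\alpha^2)w_i+\alpha^2\mathbf 1_{i\le m}.\tag{8}$$

*Step 2: a descent direction.* The hypothesis gives $w_i\le\delta'\sqrt N<1/2$ for $i>N-m$. Let $a$ be the largest index with $w_a\ge1/2$, or let $a=0$ if there is none. Then $a\le N-m$.

Put $\sigma_l=\sin(\pi l/m)$ and $z=\sum_{l=1}^{m-1}\sigma_lv_{a+l}$. We have

$$\sigma_0=\sigma_m=0,\qquad\sigma_{l-1}+\sigma_{l+1}=(2-\alpha^2)\sigma_l,\qquad\sum_{l=1}^{m-1}\sigma_l^2=\frac m2 .$$

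Summing the recurrence gives $\alpha^2\sum_l\sigma_l=2\sigma_1$. Summation by parts gives

$$\|z\|^2=\sum_{l=1}^m(\sigma_l-\sigma_{l-1})^2+\alpha^2\sum_l\sigma_l^2=\alpha^2m\le\pi^2/m .$$

When (8) is summed against $\sigma_l$, the interior terms cancel:

$$-\langle\nabla f(\bar x),z\rangle=\sigma_1(w_a+w_{a+m})+\alpha^2\sum_{l=1}^{m-1}\sigma_l\mathbf 1_{a+l\le m}\ \ge\ \frac{\sigma_1}2\ \ge\ \frac1m.\tag{9}$$

The first term supplies this bound if $a>0$, and the second supplies it if $a=0$.

*Step 3: comparison with the residual.* Let $i>a$. Since $w_i<1/2$, more than $s/2$ owners of link $i$ have $t_{ij}<1$, and hence $\langle v_i,\mu_j\rangle\le\delta$. Let $\eta_i$ be the least value of $|\langle v_i,e_j\rangle|$ among these owners. Then $-\langle v_i,\lambda\rangle\le\delta+\eta_i$.

The matrix with columns $v_i$ has squared norm at most $4+\alpha^2\le6$. Therefore

$$\sum_{i>a}\eta_i^2\le\frac2s\sum_j\sum_i\langle v_i,e_j\rangle^2\le\frac{12}s\mathcal R^2 .$$

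Smoothness gives $\|\nabla f(\bar x)-\lambda\|\le\|\bar x-x\|+\|\nabla f(x)-\lambda\|\le\sqrt2\,\mathcal R$. By Cauchy–Schwarz and $s\ge m^2/4$,

$$-\langle\nabla f(\bar x),z\rangle\le m\delta+\sqrt{\frac{6m}s}\,\mathcal R+\frac{\sqrt2\,\pi}{\sqrt m}\,\mathcal R\le\frac1{2m}+\frac{10\,\mathcal R}{\sqrt m}.$$

Together with (9), this yields $\mathcal R\ge1/(20\sqrt m)$. ∎

**Proof of Lemma 2.** Split $\mathbb R^D$ into $N+1$ orthogonal subspaces of dimension $D_0$, with $u_i$ in the $i$-th subspace. In every chain, draw the unit vectors $u_i$, $i>m$, independently and uniformly. Markov's inequality shows that any $z$ independent of such a $u_i$ satisfies

$$\Pr\big(|\langle u_i,z\rangle|>\delta'\|z\|\big)\le1/(D_0\delta'^2).\tag{10}$$

*Step 1: a simulated run.* Each chain has a *level* $r$, which starts at $m$ and is capped at $N+1$. Put $O_{N+1}=\emptyset$. We answer a call at level $r$ using the function $\psi_j^r$ obtained from (2) by keeping only the links $i<r$. This function depends only on $u_1,\dots,u_r$ and $O_1,\dots,O_{r-1}$.

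In case (a), fix $O_1,\dots,O_{m-1}$ in advance. After each group of $s$ calls to a chain, let $O_r$ consist of the first $s$ of its $2s$ blocks that were not called in that group. Then raise $r$ by one. When the method stops, choose $O_r$ in the same way for any incomplete group, and give all remaining links a fixed set of owners.

In case (b), let the two blocks of each chain own alternate links. Before answering a call to block $j$, raise $r$ by one if $j\in O_r$.

In both cases, a call answered at level $r$ has $j\notin O_r$. After $t$ calls to a chain, its level is at most $m+t/s$.

*Step 2: future vectors stay hidden.* A simulated answer $y$ to a call $(j,z,H)$ determines the subgradient $\mu=H(z-y)\in\partial\psi_j^r(y)$, which has $\|\mu\|\le\Lambda$.

Fix a chain and an index $i>m$. The simulation does not use that chain's $u_i$ until its level reaches $i$. So the subgradient of any given call, set to zero unless the call goes to that chain at a level below $i$, is independent of $u_i$. The same holds for the chain's output vector $\bar q$, set to zero unless its final level is below $i$.

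Apply (10) to these output vectors and to both halves of these subgradients. The number of events does not depend on $D_0$. For large $D_0$, with probability at least $1/2$ none of them occurs. Call this the *good event*.

*Step 3: the simulated answers are correct.* On the good event, consider a call at level $r$. Every link $i>r$ satisfies

$$\langle v_i,\mu\rangle\le(2+\alpha)\delta'\Lambda\le\delta,$$

and block $j$ does not own link $r$. All omitted terms of (2) therefore vanish at $\mu$.

Now $\mu$ attains the maximum defining $\psi_j^r(y)$, and $\psi_j\le\psi_j^r$. Hence $\psi_j(y)=\psi_j^r(y)$, and $\mu$ also attains the maximum defining $\psi_j(y)$. Thus $H(z-y)\in\partial\psi_j(y)$, so $y$ is the true proximal point. By induction, the true run on the completed instance equals the simulated run.

*Step 4: conclusion.* At least $P/2$ chains receive at most $s(N-2m)$ calls, and these end at level at most $N-m$. Squared residuals add over chains, so Lemma 1 gives $\mathcal R^2\ge P/(800m)$ on the good event.

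For a deterministic method, fix any outcome in that event. For a fixed-order method, and in case (b), the owners do not depend on the method's random bits. Averaging over the hidden vectors then gives one instance with $\mathbb E\,\mathcal R^2\ge P/(1600m)$. ∎

**Proof of Theorem 1.** Take $s=1$ for the first bound and $s=\lfloor\kappa/2\rfloor$ for the second. Set

$$P=\Big\lfloor\frac k{2s}\Big\rfloor,\qquad X=\frac{L\Delta}{128000\,\epsilon}>7,\qquad N=m\lfloor X\rfloor,\qquad\tau^2=\frac{3200\,m\epsilon}{PL^2}.$$

In the direct sum, replace $f$ by $L\tau^2f(\cdot/\tau)$ and each $\psi_j$ by $L\tau^2\psi_j(\cdot/\tau)$. Multiply the constraint by $L$. A call to the scaled instance is equivalent to a call to the original one. The scaled residual at $(\tau x,\tau y,\tau\lambda)$ is $L\tau$ times the original residual at $(x,y,\lambda)$.

The scaled loss is $L$-smooth. By (4), the gap is at most $40L\tau^2PN/m^2\le\Delta$. Also $\|C_j\|\le1$ and $\|[C_1,\dots,C_k]\|^2=2s\le\kappa$. So Assumptions 1–3 hold.

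If $\mathcal N\le Ps(N-2m)/2$, Lemma 2 gives $\mathbb E\,\mathcal R^2\ge2\epsilon$, a contradiction. Since $Ps\ge k/4$ and $\lfloor X\rfloor-2\ge X/2$, we obtain $\mathcal N\ge kmX/16$. Finally, $m=2$ in the first case and $m\ge\sqrt\kappa/2$ in the second. ∎

### A.2 Theoretical Analysis of Algorithm 1

Divide the objective by $2L$. The output is exactly feasible, so this divides its residual by $2L$. We may therefore assume $L=1/2$.

Each $\varphi_j$ is now 2-strongly convex. Let $d^*$ minimize $M$, and put $\|d\|_*^2=\frac12\|Cd\|^2+\|d\|^2$. Convexity of $M-\|\cdot\|_*^2$ and strong convexity of $\varphi_j$ give

$$\Gamma(d)\ge\|d-d^*\|_*^2,\qquad\|\beta_j(\nu)-\beta_j(\nu')\|\le\tfrac12\|C_j^T(\nu-\nu')\|.\tag{11}$$

**Proof of Lemma 3.**

*Round D.* Consider a convex composite objective whose smooth part has a $\kappa$-Lipschitz gradient. By [13, Theorem 4.4], $n$ FISTA steps from $d$ leave a gap of at most $2\kappa\|d-d^*\|^2/(n+1)^2$. For $n=\lceil2\sqrt\kappa\rceil$, this is at most $\Gamma(d)/2$ by (11).

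*Block gains.* For the other two rounds, fix $d$ and define

$$\ell_j(\nu)=\max_e\big\{\langle\nu,C_j(d_j-e)\rangle+\varphi_j(d_j)-\varphi_j(e)\big\}.$$

This function is convex. Its gradient $C_j(d_j-\beta_j(\nu))$ is $\frac12$-Lipschitz by (11). Strong convexity gives

$$\ell_j(\nu)\ge\|d_j-\beta_j(\nu)\|^2\ge\|\nabla\ell_j(\nu)\|^2.\tag{12}$$

Updating block $j$ replaces the current $\nu$ by $\nu-\nabla\ell_j(\nu)$. It lowers $M$ by $\ell_j(\nu)-\frac12\|\nabla\ell_j(\nu)\|^2\ge\frac12\ell_j(\nu)$. In particular, neither round increases $\Gamma$.

For any $\nu$, and with $w=C(d^*-d)$, we have $M(d^*)-M(d)\ge\langle\nu(d)-\nu,w\rangle+\frac12\|w\|^2-\sum_j\ell_j(\nu)$. Hence

$$\Gamma(d)\le\tfrac12\|\nu-\nu(d)\|^2+\sum_j\ell_j(\nu).\tag{13}$$

*Round I.* Let $K=k+1$. By (13) with $\nu=\nu(d)$, one random update multiplies the expected gap by at most $1-\frac1{2K}$. After $K$ updates the factor is at most $e^{-1/2}<2/3$.

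*Round P.* Let $\pi(1),\dots,\pi(K)$ be the order. Each block is updated once, so the functions $\ell_j$ defined at the starting point apply throughout:

$$\nu_0=\nu(d),\qquad\nu_i=\nu_{i-1}-\nabla\ell_{\pi(i)}(\nu_{i-1}).$$

Put $a_i=\mathbb E\,\ell_{\pi(i+1)}(\nu_i)$ and $S=\sum_{i=0}^{K-1}a_i$. The expected decrease of $M$ is at least $S/2$. By symmetry, $\mathbb E\,\ell_{\pi(l)}(\nu_i)=a_i$ for every $l>i$. We bound both terms of (13) at a suitable iterate $\nu_n$.

For $l>i$, convexity and (12) give $\|\nu_l-\nu_i\|^2\le\|\nu_{l-1}-\nu_i\|^2+2\ell_{\pi(l)}(\nu_i)$. Therefore

$$\mathbb E\|\nu_{i'}-\nu_i\|^2\le2(i'-i)a_i\qquad(i'>i).\tag{14}$$

Let $J=\lfloor\log_2(K+1)\rfloor$. For $0\le r<J$, let $i_r$ minimize $a_i$ over the $2^r$ indices with $2^r\le i+1<2^{r+1}$. Then

$$i_0=0,\qquad i_{r+1}-i_r<3\cdot2^r,\qquad\sum_r2^ra_{i_r}\le S .$$

Set $n=i_{J-1}\le K-1$. Using (14), Cauchy–Schwarz and $K<2^{J+1}$, we obtain

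$$\mathbb E\|\nu_n-\nu_0\|^2\le6JS,\qquad Ka_n\le4S.\tag{15}$$

Next fix $l\le n$. Let $\nu'_n$ be the $n$-th iterate for the order obtained by swapping positions $l$ and $n+1$. That order is also uniform, so $\mathbb E\,\ell_{\pi(l)}(\nu_n')=a_n$.

The maps $I-\nabla\ell_j$ are nonexpansive, because each $\ell_j$ is convex and $\frac12$-smooth. Among their first $n$ steps, the two runs use different maps only at step $l$. Hence

$$\|\nu_n-\nu_n'\|\le\|\nabla\ell_{\pi(l)}(\nu_{l-1})\|+\|\nabla\ell_{\pi(n+1)}(\nu_{l-1})\|,$$

and (12) gives $\mathbb E\|\nu_n-\nu'_n\|^2\le4a_{l-1}$.

Smoothness and (12) also give $\ell_j(\nu)\le2\ell_j(\nu')+\frac12\|\nu-\nu'\|^2$. Thus $\mathbb E\,\ell_{\pi(l)}(\nu_n)\le2a_n+2a_{l-1}$. Each position $l>n$ contributes $a_n$, so

$$\mathbb E\sum_j\ell_j(\nu_n)\le2Ka_n+2S\le10S .$$

Now (13) and (15) give $\Gamma(d)\le(3J+10)S$. The expected decrease is therefore at least $\Gamma(d)/(6J+20)\ge\theta\,\Gamma(d)$. ∎

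**Proof of Theorem 2.** Let $\Phi_t$ be the objective at $(x_t,y^t)$. Put $\xi_t=g_t-\nabla f(x_t)$ and $\Gamma_t=-\min M_t$.

*Descent.* Smoothness and Young's inequality give

$$\Phi_{t+1}-\Phi_t\le M_t(d^t)-\langle\xi_t,Cd^t\rangle-\tfrac14\|Cd^t\|^2\le M_t(d^t)+2\|\xi_t\|^2-\tfrac18\|Cd^t\|^2 .$$

By (6), the last two terms have a nonpositive expected sum. Since $M_t(0)=0$, Lemma 3 yields

$$\theta\sum_t\mathbb E\,\Gamma_t\le\sum_t\mathbb E[-M_t(d^t)]\le\Delta.\tag{16}$$

By (11), $\|d^*\|_*^2\le\Gamma_t$, and every $d$ with $M_t(d)\le0$ has $\|d\|_*^2\le4\Gamma_t$. In particular $\|Cd^t\|^2\le8\Gamma_t$, so (6) gives

$$4\sum_t\mathbb E\|\xi_t\|^2\le2\sum_t\mathbb E\,\Gamma_t.\tag{17}$$

*The output.* Condition on the selected index $t$ and its model. In step 3, Lemma 3 gives $\mathbb E\,\Gamma(d)\le\kappa^{-2}\Gamma_t$. Since $d_j^*=\beta_j(\nu(d^*))$, inequality (11) gives

$$\|d^+-d^*\|_*^2\le\Big(1+\frac\kappa2\Big)\frac\kappa4\,\|C(d-d^*)\|^2\le\kappa^2\,\Gamma(d).$$

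Hence $\mathbb E\|d^+\|_*^2\le4\Gamma_t$. Also $\|d\|_*^2\le4\Gamma_t$.

For $j\ge1$ we have $B_j^T\lambda=-C_j^T\nu$, so the optimality of $d_j^+$ gives $B_j^T\lambda-2d_j^+\in\partial\psi_j(y_j)$. Block $0$ gives

$$A^T\lambda=\nu-C_0\nu=g_t+Cd+2d_0^+ .$$

It follows that

$$\|\nabla f(x)-A^T\lambda\|\le\tfrac12\|Cd^+\|+\|\xi_t\|+\|Cd\|+2\|d_0^+\| .$$

The output is feasible, so

$$\mathcal R^2\le16\|d^+\|_*^2+8\|d\|_*^2+4\|\xi_t\|^2 .$$

The conditional expectation of the right side is at most $96\Gamma_t+4\|\xi_t\|^2$. For uniform $t$, (16) and (17) give $\mathbb E\,\mathcal R^2\le98\Delta/(\theta T)$. For the deterministic choice, $\theta\Gamma_t\le-M_t(d^t)\le\Delta/T$, which gives the same bound. Undoing the normalization multiplies this bound by $2L$.

Finally, take $T=\lceil200L\Delta/(\theta\epsilon)\rceil$. The algorithm runs $O(E/\theta)$ rounds and makes $k$ further calls. A round costs at most $k\lceil2\sqrt\kappa\rceil$ calls for D, and at most $k+1$ calls for I and P. ∎

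### A.3 Analysis of the Cyclic Example

**Proof of Theorem 3.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=e^{2\pi\mathrm i/k}$ and $\sigma=|1-\omega|\le2\pi/k$. For $R>0$, put

$$d_j=\frac R\rho(\omega^j-\omega^{j-1}),\qquad a_j=-R\omega^j-hd_j .$$

Both families sum to zero over $j=1,\dots,k$. We have $|d_j|=R\sigma/\rho$ and $\langle R\omega^j,d_j\rangle=\frac\rho2|d_j|^2$. Hence

$$-\langle a_j,d_j\rangle=\Big(h+\frac\rho2\Big)|d_j|^2,\qquad|a_j|^2=\Big(\frac{\rho^2}{\sigma^2}+h(h+\rho)\Big)|d_j|^2\ge R^2.\tag{18}$$

Choose $R$ so that $|a_j|^2=2\epsilon/k$, and define

$$\psi_j(y)=\Big(\langle a_j,y\rangle+\frac\Delta{2k}\Big)_+ .$$

Let $f$ be the Huber function whose gradient is the projection of $Lx+R$ onto the disc of radius $R$ about the origin. It is $L$-smooth with bounded gradient, and $\nabla f(0)=R$. Moreover $f(0)-\inf f=R^2/(2L)\le\Delta/2$. All the stated assumptions therefore hold.

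We claim that $x_t=0$, $\lambda_t=R$ and $y_j^t=td_j$ as long as

$$-t\langle a_j,d_j\rangle<\Delta/(2k).\tag{19}$$

Assume the claim for $t-1$, and assume that blocks $1,\dots,j-1$ have already moved by $d_1,\dots,d_{j-1}$. By (19), $\psi_j$ is differentiable at $td_j$ with gradient $a_j$. The gradient of the $j$-th subproblem at that point is

$$a_j+R+\rho\sum_{i\le j}d_i+hd_j=a_j+R\omega^j+hd_j=0 .$$

The subproblem is strongly convex, so $y_j^t=td_j$. After the sweep, $\sum_jy_j^t=0$ and $\nabla f(x_{t-1})=\lambda_{t-1}$. The $x$-step therefore returns $0$, and the multiplier does not change. This proves the claim.

At each such iterate, $\sum_ja_j=0$ implies

$$\mathcal R^2\ge\sum_j|a_j+\lambda_t|^2\ge\sum_j|a_j|^2=2\epsilon .$$

By (18), condition (19) is equivalent to

$$t<\frac\Delta{4\epsilon}\cdot\frac{\rho^2/\sigma^2+h(h+\rho)}{h+\rho/2}.$$

Since $\sigma^2\le40/k^2$, this holds for every $t$ in (7). ∎
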